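# Motif-Densest Subgraphs with Predictions: Stars and Nothing Else

Claude

*Autonomous unpublished manuscript*

## Abstract

Bui, Nguyen, and Vu showed that a nearly correct prediction of the densest at-most-$k$ subgraph can be repaired into a near-optimal solution. We determine when this remains possible if density counts copies of a connected pattern $F$ instead of edges. If $F$ is a star, a prediction with error $\epsilon$ yields a $1-O(\epsilon)$ approximation in linear time. The same holds for $p$-mean density for every $p\ge1$. For every other pattern and every fixed $\epsilon>0$, no polynomial-time algorithm achieves any constant ratio, assuming the planted clique hypothesis. For $r$-cliques, under a stronger form of that hypothesis, the number of missed nodes that can be tolerated is $h^{1/(r-1)}$ up to a logarithmic factor, where $h$ is the size of the optimal solution.

## 1 Introduction

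Dense subgraphs are often scored by small patterns, such as triangles, rather than by edges. Fix a connected graph $F$ on $r\ge2$ nodes. For a graph $G=(V,E)$ and $X\subseteq V$, let $f(X)$ be the number of copies of $F$, not necessarily induced, in $G[X]$. The $F$-density of $X$ is
$$\mathrm d(X)=\frac{f(X)}{|X|}.$$
The *$F$-densest at-most-$k$ subgraph* problem asks for a set $H^\star$ of at most $k$ nodes that maximizes this quantity.

When $F$ is an edge, the problem is believed to have no constant-factor approximation. Bui, Nguyen, and Vu [5] showed that a prediction removes this barrier. From a set that agrees with $H^\star$ up to an $\epsilon$ fraction of its nodes, they obtain a $1-O(\epsilon+1/|H^\star|)$ approximation in linear time. Their error measure counts only nodes, so the guarantee holds even if the missed nodes touch every edge of $H^\star$.

We ask which patterns have this property, and we give a complete answer.

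**The pitfall of greedy augmentation.** The algorithm of [5] adds the nodes that are best connected to the prediction. To see what can go wrong for triangles, let $H^\star$ consist of a small clique $B$ joined completely to a large independent set $A$, and let the prediction be $A$. No single added node creates a triangle. If many decoy nodes are also joined to all of $A$, the prediction says nothing about where $B$ is. We show that an obstruction of this kind exists for every pattern except a star, including the path on four nodes.

**Related work.** Clique density was studied by Tsourakakis [14] and general pattern density by Fang et al. [7]. Veldt, Benson, and Kleinberg [15] introduced $p$-mean density, the $p$-th power mean of the induced degrees. Without a size constraint, these objectives can be maximized in polynomial time (for $p\ge1$ in the last case). Size-constrained versions for triangles and hypergraphs appear in [10, 6]. Inapproximability for edges is proved in [1, 12, 13]. None of these hardness results supplies the algorithm with a prediction.

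The closest work is [5], which treats edge density. Antoniadis et al. [2] use predictions for selection problems with linear objectives and measure error by weight. Bampis, Escoffier, and Xefteris [3] use them to speed up approximation schemes on dense instances. We know of no earlier result on size-constrained higher-order density with predictions in general graphs.

**Our results.** We write $e(v,X)$ for the number of neighbors of $v$ in $X$, and $n$ and $m$ for the numbers of nodes and edges. We fix an optimal solution $H^\star$, put $h=|H^\star|$ and $\rho=\mathrm d(H^\star)$, and assume $\rho>0$. Hidden constants may depend on $F$ or $p$. We use the prediction model of [5].

**Definition 1.** A set $S$ is a *$(1-\epsilon)$ partial solution* to $H^\star$ if $|H^\star\setminus S|\le\epsilon h$ and $|S\setminus H^\star|\le\epsilon h$.

**Theorem 1 (Main result 1).** *Let $f$ count copies of the star $K_{1,p}$, or let $f(X)=\sum_{v\in X}e(v,X)^p$ for a fixed real $p\ge1$. Given $\epsilon$ and a $(1-\epsilon)$ partial solution, a deterministic $O(m+n)$-time algorithm finds a set of at most $k$ nodes with density at least $(1-O(\epsilon))\rho$.*

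With the second objective, $\mathrm d(X)$ is the $p$-th power of the $p$-mean density. The theorem also applies to probabilistic predictors, which [5, Lemma 3] converts into partial solutions.

Our main lower bound uses the planted clique hypothesis for every constant edge probability. The following is a special case of [9, Hypothesis 1].

**Hypothesis 1.** For every constant $q\in(0,1/2]$, no randomized polynomial-time algorithm distinguishes, with constant advantage, $G(n,q)$ from $G(n,q)$ with a clique planted on $\lfloor n^{1/3}\rfloor$ random nodes.

**Theorem 2 (Main result 2).** *Assume Hypothesis 1. Let $F$ be connected and not a star, and fix $\epsilon,\gamma\in(0,1)$. No randomized polynomial-time algorithm achieves ratio $\gamma$ for the $F$-densest at-most-$k$ subgraph problem, even when given a set that is a $(1-\epsilon)$ partial solution to every optimal solution.*

So consistency is all or nothing. As the error rate decreases, the achievable ratio tends to $1$ for stars, while for every other pattern it stays below every positive constant.

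Other patterns therefore need a vanishing fraction of false negatives. For cliques we determine how small this fraction must be, using the Strongish Planted Clique Hypothesis of Manurangsi, Rubinstein, and Schramm [13].

**Hypothesis 2.** For some constant $\delta\in(0,1/2)$, no $n^{o(\log n)}$-time algorithm accepts $G(n,1/2)$ with probability at most $1/3$ and accepts $G(n,1/2)$ with a planted $\lceil n^\delta\rceil$-clique with probability at least $2/3$.

**Theorem 3 (Main result 3).**

1. *For every connected $F$ on $r$ nodes, given $S$ with $|H^\star\setminus S|\le b$ and $|S\setminus H^\star|\le\epsilon h$, ratio $1-O(\epsilon+b^{r-1}/h)$ is achievable in polynomial time.*
2. *Assume Hypothesis 2, and let $F=K_r$ with $r\ge3$. No randomized polynomial-time algorithm achieves a constant ratio, even when given $S\subseteq H^\star$ with $|H^\star\setminus S|\le h^{1/(r-1)}\log h$.*

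**Application motivation.** A node classifier is usually judged by its error rates. For stars and $p$-means, these rates are enough to guarantee a good solution. For triangles, even perfect precision and $99.9\%$ recall give no constant worst-case guarantee. What matters there is whether the number of missed nodes is below roughly $\sqrt h$.

**Paper organization.** Section 2 gives the algorithms and Section 3 proves the lower bounds.

## 2 Algorithms

Like the algorithm of [5], ours first enlarge the prediction and then trim it to size $k$.

### 2.1 Learning-Augmented Algorithm for Stars and $p$-Means

Both objectives in Theorem 1 have the form $f(X)=\sum_{v\in X}\varphi(e(v,X))$, with $\varphi(x)=\binom xp$ or $\varphi(x)=x^p$. (For $p=1$ this counts each edge twice, which does not affect ratios.) Put $r=p+1$ and $\varphi'(x)=\varphi(x+1)-\varphi(x)$.

On the nonnegative integers, $\varphi'$ is nonnegative and nondecreasing, and
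$$x\varphi'(x-1)\le p\varphi(x)\ \ (x\ge1),\qquad \varphi(x)\le x^p\le p^p(\varphi(x)+1),\qquad x^{p-1}\le p^p(\varphi'(x)+1). \tag{1}$$
The last inequality follows from the previous one and $\varphi(x)\le x\varphi'(x)$. Also $\rho\ge1/r$, as witnessed by a single star or a single edge of $H^\star$.

**Trimming.** The *load* of $v$ in $X$ is $f(X)-f(X\setminus\{v\})$. To *trim* $j$ nodes from $X$ is to delete simultaneously the $j$ nodes of smallest load. The next lemma holds for the objectives above and for the count of any $r$-node pattern.

**Lemma 1.**

*(a) If $X\supseteq H^\star$ and $|X|=h+j$ with $j\le h/(2r)$, then $f(X)\le f(H^\star)+2r\rho j$.*

*(b) If $|X|\le(1+\eta)h$ and $f(X)\ge(1-\eta)f(H^\star)$, then trimming $\max\{0,|X|-k\}$ nodes leaves density at least $(1-(r+2)\eta)\rho$.*

*Proof.* Deleting a set of nodes costs at most the sum of their loads, and all loads sum to at most $rf(X)$. For pattern counts both facts are immediate. For the degree objectives, the load of $v$ is
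$$\varphi(e(v,X))+\sum_{u\in X:\,uv\in E}\varphi'(e(u,X)-1),$$
so they follow from the monotonicity of $\varphi'$ and from (1). Hence trimming $j$ nodes leaves value at least $(1-rj/|X|)f(X)$.

For (a), trim $j$ nodes. The result is feasible and has $h$ nodes, so $(1-rj/h)f(X)\le\rho h$. Now use $rj/h\le1/2$.

For (b), at most an $\eta$ fraction of $X$ is trimmed, because $k\ge h$. The density is thus at least $(1-r\eta)(1-\eta)\rho/(1+\eta)$. ∎

**Augmentation.** A missed node can matter as the center of many stars or as a leaf of many stars. We use one greedy round for each role. The first round uses the selection rule of [5].

> **Algorithm 1.** Input: $G$, $k$, $\epsilon$, and a $(1-\epsilon)$ partial solution $S$. Let $\ell=\lfloor4\epsilon|S|\rfloor$.
>
> 1. Form $T_1$ by adding to $S$ the $\ell$ outside nodes $w$ with the largest $e(w,S)$.
> 2. Form $T_2$ by adding to $T_1$ the $\ell$ outside nodes $w$ with the largest
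> $$\sigma(w)=\sum_{v\in T_1:\,vw\in E}\varphi'(e(v,T_1)).$$
> 3. Trim $\max\{0,|T_2|-k\}$ nodes from $T_2$ and return the rest.
>
> If fewer than $\ell$ outside nodes remain in a round, add all of them.

We may assume $\epsilon\le1/(30r)$, since otherwise the guarantee is vacuous. Put $B=H^\star\setminus S$. Then
$$2\max\{|B|,|S\setminus H^\star|\}\le\ell\le5\epsilon h.$$
If $\ell=0$ then $S=H^\star$, so assume $\ell>0$.

We first show that the nodes of $H^\star$ that a round fails to select have low scores.

**Lemma 2.** *Every $w\in H^\star\setminus T_1$ has $\varphi(e(w,S))\le12r\rho$. Every $w\in H^\star\setminus T_2$ has $\sigma(w)\le12r\rho$.*

*Proof.* We have $|T_2\setminus H^\star|\le3\ell\le h/(2r)$, so Lemma 1(a) gives
$$f(H^\star\cup T_2)-f(H^\star)\le6r\rho\ell. \tag{2}$$

Suppose $w\in H^\star\setminus T_1$. Then round 1 selected $\ell$ nodes, and at least $\ell/2$ of them lie outside $H^\star$. Each of these contributes its own term, of value at least $\varphi(e(w,S))$, to the left side of (2). This proves the first claim.

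Suppose $w\in H^\star\setminus T_2$. Then $Y=T_2\setminus(T_1\cup H^\star)$ has at least $\ell/2$ nodes. Since $\varphi'$ is nondecreasing,
$$f(H^\star\cup T_2)-f(H^\star\cup T_1)\ge\sum_{v\in T_1}e(v,Y)\,\varphi'(e(v,T_1))=\sum_{u\in Y}\sigma(u)\ge\frac\ell2\,\sigma(w).$$
The second claim now follows from (2). ∎

The scores do not detect stars that contain several unselected nodes. The next lemma uses the optimality of $H^\star$ to bound these as well.

**Lemma 3.** $f(H^\star\cap T_2)\ge f(H^\star)-O(\rho\ell)$.

*Proof.* Let $B_1=H^\star\setminus T_1$ and $B_2=H^\star\setminus T_2$. For $v\in H^\star$, write
$$d_v=e(v,H^\star),\qquad a_v=e(v,T_1),\qquad b_v=e(v,B_1),\qquad c_v=e(v,B_2).$$
Then $d_v\le a_v+b_v$ and $c_v\le b_v$. Every $X\subseteq H^\star$ is feasible, so (1) and $\rho\ge1/r$ give
$$\sum_{v\in X}e(v,X)^p=O(\rho|X|). \tag{3}$$
For $w\in B_1$ we have $d_w\le e(w,S)+e(w,B)$. By Lemma 2, (1), and (3) with $X=B$,
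$$\sum_{w\in B_1}d_w^p=O(\rho\ell). \tag{4}$$
Hölder's inequality then gives $\sum_{v\in H^\star}b_v=\sum_{w\in B_1}d_w=O(\rho^{1/p}\ell)$.

Let $Q$ consist of the $\ell$ nodes of $H^\star$ with the largest $b_v$. By (3) with $X=Q\cup B_1$, we have $\sum_{v\in Q}b_v^p=O(\rho\ell)$. Every other node of $H^\star$ has $b_v\le\frac1\ell\sum_u b_u=O(\rho^{1/p})$. Therefore
$$\sum_{v\in H^\star}b_v^p=O(\rho\ell)+O(\rho^{(p-1)/p})\sum_{v\in H^\star}b_v=O(\rho\ell). \tag{5}$$

Now delete $B_2$ from $H^\star$. By (4), the terms of $f$ indexed by $B_1$ lose $O(\rho\ell)$ in total. By (1), the term of a node $v\in H^\star\cap T_1$ loses
$$\varphi(d_v)-\varphi(d_v-c_v)\le p\,c_vd_v^{p-1}=O(c_va_v^{p-1}+b_v^p)=O(c_v\varphi'(a_v)+b_v^p).$$
Finally, $\sum_{v\in H^\star\cap T_1}c_v\varphi'(a_v)\le\sum_{w\in B_2}\sigma(w)=O(\rho\ell)$ by Lemma 2. Together with (5), this proves the lemma. ∎

*Proof of Theorem 1.* Lemma 3 gives $f(T_2)\ge(1-O(\epsilon))f(H^\star)$, and $|T_2|\le(1+11\epsilon)h$. Apply Lemma 1(b).

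All degrees, scores, and loads are computed in a constant number of passes over the edges, counting an evaluation of $\varphi$ as one operation. Each of the three steps then needs one linear-time selection. ∎

### 2.2 Learning-Augmented Algorithm for Arbitrary Patterns

For a general pattern, we add small sets of nodes instead of single nodes.

*Proof of Theorem 3 (Part 1).* We may assume $b$ is known, by trying all values. For each $Z\subseteq V\setminus S$ with $1\le|Z|\le r-1$, count the copies of $F$ whose set of nodes outside $S$ is exactly $Z$. Let $T$ be the union of $S$ and the $b^{r-1}$ sets with the highest counts (or all the sets, if there are fewer).

The set $B=H^\star\setminus S$ has at most $b^{r-1}$ nonempty subsets of size at most $r-1$. Their counts sum to $f(S\cup B)-f(S)-f(B)$. Since $B$ is feasible,
$$f(T)\ge f(S\cup B)-f(B)\ge f(H^\star)-\rho b.$$
Also $|T|\le(1+\epsilon)h+rb^{r-1}$. Lemma 1(b) completes the proof. ∎

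## 3 Lower Bounds

Our reductions must hide the value of the optimum while revealing almost all of its nodes. This requires control of the number of copies of $F$ in every feasible set, including copies that the construction creates unintentionally. We obtain that control from a random lift.

### 3.1 A Lifting Lemma

Replacing nodes by large fibers, sampling, and deleting short cycles is a classical method; see Feder and Vardi [8]. We combine it with the telescoping proof of the counting lemma, as in [11]. We need an upper bound whose error scales with the size of the set, because small sets also compete for the optimum.

The *blocks* of a connected graph $J$ are its maximal 2-connected subgraphs and its bridges. Let $t(J)$ be their number, with $t(J)=0$ for a single node. An *embedding* is an injective homomorphism.

Let $\mathcal B$ be a hypergraph on a node set $U$, with repeated hyperedges allowed and all hyperedge sizes between $2$ and $r$. A *placement* of $J$ in $\mathcal B$ consists of:

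- a map $\psi:V(J)\to U$ that is injective on each block, and
- for each block $Z$, a choice of a hyperedge containing $\psi(Z)$.

Given a vector $x_a\in[0,1]^U$ for each $a\in V(J)$, define
$$P_J(x)=\sum_{\text{placements}}\ \prod_{a\in V(J)}x_a(\psi(a)).$$
The *profile* of a set $T\subseteq U\times[L]$ is the vector $u\mapsto|T\cap(\{u\}\times[L])|/L$.

**Lemma 4.** *Let $\mathcal B$ have $M$ nodes and hyperedges in total, and let $\theta\in(0,1)$. In randomized time $\mathrm{poly}(M/\theta)$, one can compute integers $D,L$ and a graph $\Gamma$ on $U\times[L]$ such that the following hold with probability at least $1-\theta$.*

*(a) The maximum degree of $\Gamma$ is at most $(\theta L)^{1/r}$.*

*(b) Let $J$ be any connected graph with at most $r$ nodes. Let $T\subseteq U\times[L]$, and for each $a\in V(J)$ let $T_a\subseteq T$ have profile $x_a$. The number $N$ of embeddings of $J$ in $\Gamma$ that send each $a$ into $T_a$ satisfies*
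$$-\theta\le\frac N{LD^{t(J)}}-P_J(x)\le\theta\,\frac{|T|}L.$$

*Proof.* For a large constant $C=C(r)$, set
$$\eta=(\theta/(CM))^r,\qquad D=\lceil\eta^{-3}\rceil,\qquad L=D^{5r}.$$
A *lift* of a hyperedge $e$ picks one node from the fiber $\{u\}\times[L]$ for each $u\in e$. Form a hypergraph $\mathcal H$ by keeping each lift of each $e$ independently with probability $D/L^{|e|-1}$.

A *short cycle* is a cycle of length at most $2r$ in the node–hyperedge incidence graph. Delete all hyperedges on short cycles. Obtain $\Gamma$ by putting a clique on each surviving hyperedge.

*Two random events.* Fix a hyperedge $e$, a nonempty $e'\subseteq e$, and subsets $X_u$ of the fibers of $u\in e'$, with $y=\max|X_u|\ge1$. The number of kept lifts of $e$ that meet every $X_u$ has mean $DL\prod_u(|X_u|/L)\le Dy$. By the Chernoff bound, this number is
$$DL\prod_{u\in e'}\frac{|X_u|}L\ \pm\ \eta Dy, \tag{6}$$
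except with probability $2e^{-\eta^2Dy/3}$. For each $y$ there are at most $M2^r(L+1)^{ry}$ choices. Since $\eta^2D\ge1/\eta$ and $\log(ML/\theta)=O(\log(1/\eta))$, estimate (6) holds for all choices with probability at least $1-\theta/2$. In particular, every node then lies in at most $2MD$ hyperedges, which gives (a).

The expected number of hyperedges through two given nodes is at most $MD/L$. So the expected number of cycles with $j$ hyperedges is at most $(ML)^j(MD/L)^j=(M^2D)^j$. By Markov's inequality, at most $D^{2r}$ hyperedges are deleted, with probability at least $1-\theta/2$. Assume both events from now on.

*Counting placements in $\mathcal H$.* Part (b) is exact for a single node, so let $t=t(J)\ge1$. Let $N'$ count the placements of $J$ in $\mathcal H$ that send each $a$ into $T_a$.

For a tuple of nodes indexed by a block $Z$, let $w_Z$ be the number of hyperedges of $\mathcal H$ containing it, or $0$ if an entry repeats. Let $\bar w_Z$ be the unconditional expectation of $w_Z$. Summing over $\psi\in\prod_aT_a$, and using $\sum_Z(|Z|-1)=|V(J)|-1$, we get
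$$\sum_\psi\prod_Zw_Z=N',\qquad\sum_\psi\prod_Z\bar w_Z=LD^tP_J(x).$$

Replace $w_Z$ by $\bar w_Z$ one block at a time. The blocks form a tree, so after summing out the nodes outside $Z$, the change in one step has the form
$$\sum_{(v_a)_{a\in Z}}(w_Z-\bar w_Z)\big((v_a)_{a\in Z}\big)\prod_{a\in Z}g_a(v_a),$$
where each $g_a\ge0$ is supported on $T$. With one entry fixed, both $w$ and $\bar w$ sum to at most $2r!MD$. Hence $\prod_a\|g_a\|_\infty\le(2r!MD)^{t-1}$.

Each nonzero $g_a$, divided by $\|g_a\|_\infty$, is an average of indicators of subsets of $T$. For indicators, split the sum over the at most $r!M$ choices of a hyperedge $e$ of $\mathcal B$ and an injection $Z\to e$. By (6), its absolute value is at most $r!M\eta D|T|$. Altogether,
$$|N'-LD^tP_J(x)|\le r\eta(2r!MD)^t|T|\le\frac\theta{2M}D^t|T|. \tag{7}$$

*From placements to embeddings.* No short cycle survives. So each edge of $\Gamma$ lies in a unique surviving hyperedge, and all edges of a cycle of $\Gamma$ of length at most $r$ lie in the same one. Any two edges of a block lie on a common cycle. Thus an embedding sends each block into one hyperedge, and $N\le N'$. With (7), this proves the upper bound.

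For the lower bound, discard each placement that uses a deleted hyperedge or assigns the same hyperedge to two blocks that share a node. Extending block by block from that hyperedge or that node shows that we discard at most
$$(rD^{2r}+r^2ML)\,r!\,(2r!MD)^{t-1}\le\tfrac\theta2LD^t$$
placements.

In a remaining placement, the path of blocks between two distinct nodes of $J$ maps to a non-backtracking walk of length at most $2r$ in the surviving incidence graph. Such a walk has distinct ends, so $\psi$ is an embedding. Moreover, $\psi$ determines the surviving hyperedges used. Hence $N\ge N'-\frac\theta2LD^t$. Combining this with (7) and $|T|\le ML$ gives the lower bound. ∎

### 3.2 Hardness for Every Pattern Other Than a Star

Let $G=(V,E)$ be an input from Hypothesis 1, and put $b=\lfloor n^{1/3}\rfloor$. Let $K$ be the planted clique, with $K=\emptyset$ in the null case.

Fix a constant $c\le1/4$ with $1/c$ an integer. Put $\kappa=b/c$, let $A$ be a set of $\kappa-b$ new nodes, and let $U=A\cup V$. We will lift a hypergraph on $U$, set $k=\kappa L$, and give $A\times[L]$ as the prediction.

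For a set $T$ of at most $k$ nodes, let $x$ be the profile of $T\cap(U\times[L])$. Writing $x(Y)=\sum_{u\in Y}x(u)$, define
$$\alpha=\frac{x(A)}{|A|},\qquad\beta=\frac{x(K)}b,\qquad s=\frac{x(U)}\kappa.$$
These numbers lie in $[0,1]$, and $s\ge(1-c)\alpha+c\beta$. The next proposition says that a dense set needs both the predicted nodes and the hidden clique.

**Proposition 1.** *Let $F$ be connected and not a star, and let $\xi>0$. For a sufficiently small constant $q$, a randomized polynomial-time algorithm computes from $G$ a number $\Xi>0$ and a graph $G'$, whose nodes are $U\times[L]$ and at most one more node. With probability $1-o(1)$:*

*(a) every nonempty set of at most $k=\kappa L$ nodes has density at most $\Xi(\alpha\beta/s+\xi)$, where $0/0=0$;*

*(b) in the planted case, some set of $k$ nodes has density at least $\Xi(1-\xi)$.*

*Proof.* Let $N(T)=|\mathrm{Aut}(F)|\,f(T)$ be the number of embeddings of $F$ in $G'[T]$. It suffices to give a number $R$ such that
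$$N(T)\le R(\alpha\beta+\xi s)\ \text{ whenever }|T|\le k,\qquad N(T_0)\ge R(1-\xi), \tag{8}$$
where $T_0$ is a set of $k$ nodes in the planted case. Indeed, $|T|\ge sk$, so we can take $\Xi=R/(k|\mathrm{Aut}(F)|)$.

We always apply Lemma 4 with $\theta=1/n$. Its error terms are then $s\kappa/n$ and $1/n$, which are negligible below. Two of the cases use a large constant integer $W$. We choose $W$ first, then $q$, and then let $n\to\infty$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $F$ and $c$.

*Noise.* Call an edge of $G$ a *noise edge* if it is not inside $K$. By the Chernoff and union bounds, with probability $1-o(1)$ every set of at most $2\kappa$ nodes spans at most $4q\kappa^2$ noise edges. The vector $x$ is the mean of the indicator of a random set of size at most $\kappa$. Taking two independent such sets gives
$$\sum_{\text{noise edges }uv}x(u)x(v)\le4q\kappa^2.$$

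Give a map $\psi$ from a $j$-element set to $U$ the weight $\prod_ax(\psi(a))$. Call $\psi$ *clean* if it is injective and its image spans no noise edge. For $3\le j\le r$, all maps together have weight $(s\kappa)^j\le s\kappa^j$. The maps that are not clean have weight
$$O\big(s\kappa^{j-1}+q\kappa^2(s\kappa)^{j-2}\big)=O(qs\kappa^j). \tag{9}$$
Under a clean map, two images are adjacent in $G$ exactly when both lie in $K$.

**Case 1: $F$ contains a cycle.** Let $z\ge3$ be the largest number of nodes in a block, and call the blocks with $z$ nodes *large*. The hypergraph $\mathcal B$ has two kinds of hyperedges:

- $\{u,v\}\cup A'$, once, for each $uv\in E$ and each $(z-2)$-subset $A'$ of $A$;
- every $(z-1)$-subset of $U$, repeated $|U|^{z+1}$ times.

Let $G'=\Gamma$ and $T_0=(A\cup K)\times[L]$.

For $2\le j<z$, any $j$ distinct nodes lie in $(1+o(1))w_j$ hyperedges, where $w_j=|U|^{z+1}\binom{|U|-j}{z-1-j}$. Let $w$ be the product of $w_{|Z|}$ over the blocks $Z$ that are not large. Every map supports at most $(1+o(1))w$ placements. A clean map supports $(1+o(1))w$ placements if each large block has two nodes in $K$ and the rest in $A$. Otherwise it supports none.

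Call a labeling of the nodes of the large blocks by $\{A,K\}$ *good* if every large block has exactly two labels $K$. A good labeling exists: traverse the block tree, and note that each large block has at most one labeled node when it is reached. Let $i(\chi)\ge1$ and $j(\chi)\ge2$ count the labels $A$ and $K$ in a good labeling $\chi$. By (9),
$$\frac{P_F(x)}w=\sum_{\chi\text{ good}}x(A)^{i(\chi)}\,x(K)^{j(\chi)}\,x(U)^{r-i(\chi)-j(\chi)}\ \pm\ O(qs\kappa^r).$$

Let $\Lambda=\Theta(\kappa^r)$ be this sum with $|A|,b,\kappa$ in place of $x(A),x(K),x(U)$. The sum is at most $\alpha\beta\Lambda$, and it equals $\Lambda$ for $T_0$. For small $q$, Lemma 4 gives (8) with $R=LD^{t(F)}w\Lambda$.

In the remaining cases $F$ is a tree. Let $\Delta\ge2$ be its maximum degree, and call the nodes of degree $\Delta$ *major*. Since $F$ is not a star, $r-1-\Delta\ge1$.

**Case 2: some major node is at distance at least $3$ from another node.** Let $\mathcal B$ contain each edge of $G$ with multiplicity $W$, and every other pair of $U$ once. Obtain $G'$ from $\Gamma$ by adding one *hub* adjacent to all of $A\times[L]$. Let $T_0$ be $(A\cup K)\times[L]$ with one node replaced by the hub.

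Deleting a major node $v$ from $F$ leaves $\Delta$ components with $r-1-\Delta$ edges in total. An embedding that sends no major node to the hub leaves at most $\Delta-1$ components to embed in $\Gamma$. By Lemma 4(a), the number of such embeddings is
$$O\big((s\kappa L)^{\Delta-1}\,\theta L\big)=o(sL^\Delta\kappa^{r-1}).$$
The same bound holds for the number of ways to embed the $\Delta$ components of $F-v$ separately so that two of their images meet.

We may therefore count embeddings that send a major node $v$ to the hub by multiplying the estimates of Lemma 4(b) over the components of $F-v$. Here the neighbors of $v$ are restricted to $A\times[L]$. This gives
$$N(T)\le L^\Delta D^{r-1-\Delta}\big(Q(x)+o(s\kappa^{r-1})\big),$$
with a matching lower bound for $T_0$, where
$$Q(x)=\sum_{v\text{ major}}\ \prod_{J\text{ a component of }F-v}P_J(x)$$
and the neighbors of $v$ use the restriction of $x$ to $A$.

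Call an edge of $F-v$ *far* if it touches no neighbor of $v$. Only far edges can map to edges of $G$. Let $\omega$ be the largest number of far edges over all major $v$. By the case assumption, $\omega\ge1$.

Each map supports at most $W^\omega$ placements. A clean map attains this bound exactly when $v$ has $\omega$ far edges and all their endpoints map to $K$. Otherwise it supports at most $W^{\omega-1}$ placements. Let $j(v)\ge2$ be the number of those endpoints. By (9),
$$\frac{Q(x)}{W^\omega}=\sum_{\substack{v\text{ major, with}\\ \omega\text{ far edges}}}x(A)^\Delta\,x(K)^{j(v)}\,x(U)^{r-1-\Delta-j(v)}\ \pm\ O\big((q+1/W)s\kappa^{r-1}\big).$$

Define $\Lambda=\Theta(\kappa^{r-1})$ from this sum as in Case 1. The sum is at most $\alpha\beta\Lambda$, and it is $(1-o(1))\Lambda$ for $T_0$. For large $W$ and small $q$, we get (8) with $R=L^\Delta D^{r-1-\Delta}W^\omega\Lambda$.

**Case 3: every major node is within distance $2$ of all nodes.** Any two major nodes are then adjacent. Otherwise one of them would have a neighbor at distance at least $3$ from the other.

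Let $\mu=W^{1/2-\Delta}$. Put each node of $V$ in $V_2$ independently with probability $\mu$, and in $V_1$ otherwise. Write $K_i=K\cap V_i$. In the planted case, $|K_2|=(1+o(1))\mu b$ with probability $1-o(1)$.

Let $\mathcal B$ contain every pair between $A$ and $V_1$ once, and every edge of $G$ between $V_1$ and $V_2$ with multiplicity $W$. Let $G'=\Gamma$ and $T_0=(A\cup K)\times[L]$.

Group the clean maps that support a placement by the set $I$ of nodes they send to $K_2$. This set is independent in $F$. So it omits some node, and it contains at most one major node. The edges of multiplicity $W$ that such a map uses are exactly those at $I$. The group's contribution to $P_F(x)$ is therefore
$$O\Big(s\kappa^r\prod_{a\in I}\mu W^{\deg_F(a)}\Big).$$
A factor in this product is $W^{1/2}$ for a major node, and at most $W^{-1/2}$ for any other node. So the contribution is $O(s\kappa^r)$ unless $I$ consists of a single major node.

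If it does, the neighbors of that node map to $K_1$. All remaining nodes are at distance $2$ from it, so they map to $A$. With $\nu$ the number of major nodes, (9) gives
$$P_F(x)=\nu W^\Delta\,x(K_2)\,x(K_1)^\Delta\,x(A)^{r-1-\Delta}\ \pm\ O\big((1+qW^r)s\kappa^r\big).$$

Let $\Lambda=\nu W^{1/2}b^{\Delta+1}|A|^{r-1-\Delta}=\Theta(W^{1/2}\kappa^r)$. The main term is at most $(1+o(1))\alpha\beta\Lambda$, where $\alpha\beta=O(s)$. For $T_0$ it is at least $(1-O(\mu))\Lambda$. For large $W$ and $q\le W^{-r}$, Lemma 4 gives (8) with $R=LD^{r-1}\Lambda$. ∎

It remains to check that the prediction is accurate.

*Proof of Theorem 2.* Choose $c\le\epsilon/4$ and $\xi=\min\{c^2/2,\gamma/3\}$. Apply Proposition 1, and let $S=A\times[L]$. This set does not depend on $K$, and $|S|=(1-c)k$.

In the planted case, let $H^\star$ be any optimal solution. Its parameters satisfy
$$1-2\xi\le\frac{\alpha\beta}s\le\frac{\alpha\beta}{(1-c)\alpha+c\beta}\le\frac\alpha{(1-c)\alpha+c}\le1-c(1-\alpha).$$
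Hence $1-\alpha\le c$. It follows that $|S\cap H^\star|\ge(1-2c)k$, and in particular $h\ge k/2$. Therefore
$$|H^\star\setminus S|\le2ck\le\epsilon h,\qquad|S\setminus H^\star|\le ck\le\epsilon h.$$
So $S$ is a $(1-\epsilon)$ partial solution to every optimum. With constant probability, the assumed algorithm returns a feasible set of density at least $\gamma(1-\xi)\Xi>\xi\Xi$.

In the null case $\beta=0$, so no feasible set has density above $\xi\Xi$. Run the algorithm up to its time bound, and accept if it returns a feasible set of density above $\xi\Xi$. This test contradicts Hypothesis 1. ∎

### 3.3 The Threshold for Cliques

We use the randomized graph product of Berman and Schnitger [4], and we follow the disperser argument of [13]. That paper bounds the density of small sets in the null case. To certify the prediction, we also need sparsity in the planted case, everywhere outside the planted part.

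Let $G$ be an input from Hypothesis 2, with planted clique $K$ (empty in the null case), and let $\nu=\lceil n^\delta\rceil$. Logarithms are binary. Set
$$k=\lceil(\log n)^{1/3}\rceil,\qquad b=\lfloor\tfrac12k^{1/(r-1)}\log k\rfloor,\qquad\lambda=\lceil\log\log k\rceil,\qquad L=\Big\lceil\frac{40\log n}{\delta\lambda}\Big\rceil.$$

Sample each $L$-subset of $V$ independently with probability $\pi=b/\binom\nu L$. For large $n$ we have $\pi\le n^{-\delta L/2}$. Join two sampled sets if their union is a clique of $G$.

Let $B$ be the family of sampled subsets of $K$. It forms a clique. In the planted case, $b/2\le|B|\le2b$ with probability $1-o(1)$.

**Lemma 5.** *In both cases, the following holds with probability $1-o(1)$. Every family $X\not\subseteq B$ of at most $k$ sampled sets has a member outside $B$ with fewer than $\lambda$ neighbors in $X$.*

*Proof.* The expected number of families of $\lambda$ sampled sets whose union has at most $\delta\lambda L/4$ nodes is at most
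$$n^{\delta\lambda L/4}\,2^{\lambda^2L}\,\pi^\lambda\le(2^\lambda n^{-\delta/4})^{\lambda L}=o(1).$$
So with probability $1-o(1)$, any $\lambda$ sampled sets cover at least $10\log n$ nodes.

Define a *witness* to be a list of $j\le k$ distinct $L$-subsets, not all inside $K$, together with a graph on the list. We require that, for each listed set not inside $K$, its neighbors in this graph cover at least $10\log n$ nodes. A witness *occurs* if all its sets are sampled and all its edges are present. On the event above, any violation of the lemma gives a witness that occurs.

Suppose a witness covers $y\ge1$ nodes outside $K$. For it to occur, each of these nodes must be adjacent in $G$ to at least $10\log n-1$ specified nodes. This specifies at least $4y\log n$ distinct pairs, none inside $K$. So the witness occurs with probability at most $\pi^jn^{-4y}$.

For given $j$ and $y$, there are at most $n^y2^{ky}\binom\nu L^j2^{k^2}$ witnesses. The four factors account for the $y$ nodes, their memberships in the sets, the parts of the sets inside $K$, and the graph. The expected number of witnesses that occur is thus at most
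$$\sum_{y\ge1}k\,b^k\,2^{k^2+ky}\,n^{-3y}=o(1).\qquad∎$$

*Proof of Theorem 3 (Part 2).* Add an independent set $A$ of $k$ nodes, each adjacent to all sampled sets. Consider $K_r$-density in the resulting graph, with size bound $k$.

Every node of an optimal solution lies in at least $\rho$ of its $r$-cliques, since otherwise deleting that node would increase the density. If an optimal solution contains a sampled set outside $B$, Lemma 5 therefore gives
$$\rho\le k\lambda^{r-2}+\lambda^{r-1}\le2k\lambda^{r-1}. \tag{10}$$
In the null case, $B$ is empty and $A$ spans no edge, so (10) holds.

In the planted case, $B$ together with $k-|B|\ge k/2$ nodes of $A$ shows that
$$\rho\ge\frac12\binom{|B|}{r-1}=\Omega(k\log^{r-1}k).$$
This exceeds the bound in (10) by a factor tending to infinity. So every optimal solution lies in $A\cup B$.

A set with $a$ nodes of $A$ and $y\ge r-1$ nodes of $B$ has density
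$$\frac{a\binom y{r-1}+\binom yr}{a+y},$$
which is strictly increasing in $a$. Hence every optimum has exactly $k$ nodes, at least $k-2b$ of them in $A$.

Fix any $S\subseteq A$ of size $k-2b$. The nodes of $A$ are interchangeable, so $S\subseteq H^\star$ for some optimum $H^\star$, and
$$|H^\star\setminus S|=2b\le h^{1/(r-1)}\log h.$$
Run the assumed algorithm a constant number of times, and accept if it returns a feasible set of density above $2k\lambda^{r-1}$. This distinguishes the two cases in time $n^{O(L)}=n^{o(\log n)}$, contradicting Hypothesis 2. ∎

## 4 Conclusion

Under the planted clique hypothesis, stars are the only connected patterns for which a predictor with a small constant error rate gives a constant approximation in polynomial time. For stars and $p$-means, two greedy rounds give ratio $1-O(\epsilon)$ in linear time. For $r$-cliques, under the stronger hypothesis, the tolerable number of missed nodes is $h^{1/(r-1)}$ up to a logarithmic factor. We leave open the exact tolerance of the remaining patterns, and whether the lower bounds follow from a worst-case assumption.
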